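# The cost of restarting Krylov methods with one factorization for nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor infinite Arnoldi method (TIAR) and related Krylov methods for nonlinear eigenvalue problems are restarted in order to limit the number of stored vectors. We determine how many linear solves this costs in the worst case. We consider deterministic methods that use one factorization and no adjoints, and work with linear combinations and inner products of vectors generated from one starting vector. The wanted eigenvalue is simple, nearest to the shift, and separated from all other eigenvalues and singularities by a relative gap $\delta$. Let $d$ be the degree of the problem, with $d=\infty$ for a general analytic problem. Suppose that the conditioning and the requested accuracy are suitable powers of $\delta$, that the relative error in the solves is a sufficiently high fixed power of $\delta$, and that $r\ge C\log^3(1/\delta)$ vectors can be stored. Then the optimal number of solves is
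$$\frac1\delta\max\Big\{1,\frac{\min\{d,1/\delta\}}{r}\Big\}$$
up to logarithmic factors. The lower bound holds for every restart and compression strategy within this model, and a new restart attains it. The obstruction is caused by the errors in the solves: in exact arithmetic, three stored vectors besides the starting vector give the unrestarted rate.

## 1 Introduction

The *nonlinear eigenvalue problem* (NEP) asks for a scalar $\lambda$ and a nonzero vector $x\in\mathbb C^n$ such that
$$M(\lambda)x=0,\tag{1}$$
where $M$ is an analytic $n\times n$ matrix function. See [9] for a survey. Contour integral methods [1, 13] factorize $M$ at many points. This paper concerns methods that factorize only $M(0)$. Examples are residual inverse iteration [17], the nonlinear Arnoldi method with a fixed preconditioner [21], the infinite Arnoldi method [12] and its tensor version TIAR [11]. The compact methods TOAR [14] and CORK [20] are further examples when the shift is kept fixed.

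Without restarts, the compact methods store one new vector of length $n$ per solve, as does the recent method [8] for parameterized linear systems. For polynomials of degree $d$, restarts reduce the storage to about $d$ plus the restart length [14, 20]. For general analytic problems, Mele and Jarlebring [15] proposed two restarts for TIAR. Their semi-explicit restart, which builds on [10], has a fixed memory requirement, but it stagnates in one of their experiments. Their implicit restart compresses the basis with a singular value decomposition, and they point out that the resulting number of stored vectors cannot be predicted. In practice they observe a trade-off between time and memory.

For linear problems no such trade-off is forced, since inverse iteration resolves a relative gap $\delta$ with one stored vector and about $1/\delta$ solves. It is therefore natural to ask whether a better restart could do the same for NEPs.

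We show that this is impossible for a large class of deterministic, adjoint-free methods with inexact solves, and we determine the loss up to logarithmic factors. Set $D=\min\{d,1/\delta\}$. If the solves have relative accuracy $\tau>0$, a method with $r$ stored vectors needs at least
$$\frac{c\,D}{r\,\delta\,\log^3(1/(\delta\tau))}$$
solves on some problem whose conditioning is polynomial in $1/\delta$. Thus, up to logarithms, storage proportional to the degree is necessary to keep the unrestarted speed when $d\le 1/\delta$. For general analytic problems, the product of memory and solves must be of order $\delta^{-2}$ in the worst case, again up to logarithms.

The paper is organized as follows. Section 2 defines the problems and the methods. Section 3 proves the lower bound (Theorem 7). Section 4 gives a restart that attains it, provided that $r$ is at least polylogarithmic and $\tau$ is polynomially small (Theorem 9). Section 5 shows that the lower bound disappears for $\tau=0$ (Theorem 10). Section 6 compares the bounds.

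Lower bounds on matrix-vector products for linear systems, without a memory constraint, are given in [5, 6]. For symmetric linear eigenproblems, compression can replace restarting with convergence guarantees [3]. We know of no earlier lower bound on the storage of NEP solvers.

Several of our tools come from elsewhere. Choosing the problem after observing the method is the resisting oracle of [16]. Cutting a computation into blocks at the price of a low rank correction is an idea from algebraic complexity [4, 19]. The recurrences in Section 4 follow the principle of fast and oblivious convolution [18], and a change of variable was combined with TIAR in [11]. The limit in Section 5 is in the spirit of approximate algorithms [2].

## 2 Restarting in an abstract setting

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $P_W$ for the orthogonal projection onto a subspace $W$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

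### 2.1 The class of problems

Let $M$ be analytic near the closed unit disk, with $M(0)$ invertible, and put
$$N(\lambda):=I-M(0)^{-1}M(\lambda)=\sum_{i\ge1}N_i\lambda^i .$$
We scale $\lambda$ so that the disk contains only the wanted eigenvalue. The decomposition below is then the one given by Keldysh's theorem.

**Definition 1.** Let $0<\delta\le1/2$, $\kappa\ge2$ and $d\in\{1,2,\dots,\infty\}$. The class $\mathcal P(\delta,\kappa,d)$ consists of the pairs $(M,v)$ such that $M$ has degree at most $d$, $\|v\|=1$, and
$$(I-N(\lambda))^{-1}=\frac{xw^H}{1-\lambda/\lambda_*}+R(\lambda).\tag{2}$$
Here $R$ is analytic, $\|x\|=1$, $0<|\lambda_*|\le e^{-\delta}$, and for $|\lambda|\le1$
$$\|I-N(\lambda)\|\le\kappa,\qquad \|R(\lambda)\|\le\kappa,\qquad \|w\|\le\kappa,\qquad |w^Hv|\ge1/\kappa .$$
A pair $(\tilde\lambda,\tilde x)$ is *$\varepsilon$-accurate* if $|\tilde\lambda-\lambda_*|\le\varepsilon$ and $\sin\angle(\tilde x,x)\le\varepsilon$. Throughout, $0<\varepsilon\le1/2$.

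Since $N(\lambda_*)x=x$ and $\|N(\lambda)\|\le2\kappa|\lambda|$ by the Schwarz lemma, we have $|\lambda_*|\ge1/(2\kappa)$.

The Taylor coefficients $F_k$ of $(I-N(\lambda))^{-1}v$ satisfy $F_0=v$ and
$$F_k=\sum_{i=1}^kN_iF_{k-i},\qquad \|F_k-(w^Hv)\lambda_*^{-k}x\|\le\kappa.\tag{3}$$
They span the space built by unrestarted TIAR from the constant function $v$. Their direction is within $\varepsilon$ of $x$ once $k$ is of order $\delta^{-1}\log(\kappa/\varepsilon)$, which we call the *unrestarted rate*. For $d=1$, the recurrence (3) is inverse iteration.

### 2.2 The class of methods

**Definition 2.** A *method with $r$ stored vectors and solve accuracy $\tau$* starts from $z_0=v$ and $\mathcal Z_0=\operatorname{span}\{v\}$. In step $t=1,2,\dots$ it

1. selects a bounded sequence $u_{t,1},u_{t,2},\ldots\in\mathcal Z_{t-1}$;
2. receives a vector $z_t$ with
$$\Big\|z_t-\sum_{i\ge1}N_iu_{t,i}\Big\|\le\tau\Big\|\sum_{i\ge1}N_iu_{t,i}\Big\|;\tag{4}$$
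3. selects a subspace $\mathcal Z_t\subseteq\mathcal Z_{t-1}+\operatorname{span}\{z_t,v\}$ of dimension at most $r$.

The output is a scalar and a linear combination of the $z_t$. Vectors and subspaces are specified by coefficients with respect to $z_0,z_1,\dots$. All choices are deterministic functions of $n,\delta,\kappa,d,\tau,\varepsilon$ and of the numbers $z_s^Hz_{s'}$ and $z_s^HM^{(i)}(0)z_{s'}$ for the vectors received so far. The method must succeed for all errors allowed by (4).

A step costs one solve with $M(0)$. Linear combinations and inner products are exact, and scalar work and scalar storage are free.

**Observation 3.** The expansion of a TIAR factorization in [15, Section 2] is a step of this kind, with $\mathcal Z_t$ the range of the stored matrix $[Z,W]$. Both restarts in [15] replace this range by a subspace. They are therefore covered when started from the constant function $v$, and $r$ is the largest number of columns of $[Z,W]$. The other one-factorization eigensolvers named in Section 1 are also covered when started from the single vector $v$.

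## 3 A lower bound for every restart

In this section $0<\delta\le1/500$, $0<\tau\le1$, and $d\le1/\delta$ is a positive integer. We fix a method with $r$ stored vectors and a positive integer $T$ such that
$$T\le\frac1\delta\max\Big\{1,\frac{c_0\,d}{r\Lambda^3}\Big\},\qquad\Lambda:=\log\frac1{\delta\tau}.\tag{5}$$
The absolute constant $c_0\le1$ is chosen in Lemma 6. Note that $T\le\delta^{-2}$.

We first run the method on a problem with no eigenvalue in the unit disk. We then show that an eigenvalue can be inserted without changing the run.

We use two classical results.

- *Von Neumann's inequality.* If $\|\Gamma\|\le1$ and $f$ is analytic near the closed unit disk, then $\|f(\Gamma)\|\le\max_{|\lambda|=1}|f(\lambda)|$.
- *The Jackson–Favard theorem* [7, Chapter 7]. A $2\pi$-periodic $C^1$ function $f$ is within $\pi\|f'\|_\infty/m$, in the uniform norm, of a trigonometric polynomial of degree at most $m$. This constant allows for complex values.

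### 3.1 A problem without eigenvalues

In $\ell^2$, choose isometries $V,G_1,\dots,G_{d-1}$ with mutually orthogonal ranges. Choose also orthonormal vectors $g_0,g_1,\dots$ orthogonal to all these ranges. Define
$$\mathcal M(\mu):=\big(I+\delta^{-4}G(\mu)V^H\big)(I-\mu V),\qquad G(\mu):=\sum_{j=1}^{d-1}\mu^jG_j .$$
Writing $\mathcal M(\mu)=I-\sum_{i=1}^d\mathcal N_i\mu^i$ and using $V^HV=I$, we find
$$\sum_{i=1}^d\mathcal N_iu_i=Vu_1+\delta^{-4}\sum_{j=1}^{d-1}G_j(u_{j+1}-V^Hu_j).\tag{6}$$

Run the method for $T$ steps with the data of the problem $\lambda\mapsto\mathcal M(e^{-\delta}\lambda)$ and $v=g_0$. Answer step $t$ by
$$z_t=\hat z_t+\frac\tau2\|\hat z_t\|g_t,\qquad\hat z_t=\sum_{i=1}^d\mathcal N_ie^{-i\delta}u_{t,i}.\tag{7}$$
The error is thus a small multiple of a new orthogonal direction. If $\hat z_t=0$, then (6) gives $u_{t,1}=\dots=u_{t,d}=0$, and we disregard $z_t=0$ in what follows. Let $W=\operatorname{span}\{z_0,\dots,z_T\}$.

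**Lemma 4.** *The vectors $z_t$ form a basis of $W$, and every coordinate projection in this basis has norm at most $\chi:=6/(\delta\tau)$. Define linear maps $\partial_1,\dots,\partial_d$ on $W$ by*
$$\partial_iz_0=0,\qquad\partial_iz_t=e^{-i\delta}u_{t,i}.$$
*Then $A:=\partial_1$ equals $V^H|_W$ and is a nilpotent contraction. Moreover,*
$$\|\partial_{i+1}-A\partial_i\|\le\delta^4\quad(i<d),\qquad\|\partial_i-A^i\|\le\delta^3\quad(i\le d).\tag{8}$$

*Proof.* We have $g_t^Hz_s=0$ for $s\ne t$ and $\|z_t\|\le3|g_t^Hz_t|/\tau$. Hence $y=\sum c_tz_t$ satisfies
$$\sum_t\|c_tz_t\|\le\frac3\tau\sum_t|g_t^Hy|\le\frac{3\sqrt{T+1}}\tau\|y\|\le\chi\|y\|.$$
This proves the first claim.

For $y\in W$, the vector $y-\sum_i\mathcal N_i\partial_iy$ lies in the span of the $g_t$. By (6),
$$V^Hy=\partial_1y,\qquad G_j^Hy=\delta^{-4}(\partial_{j+1}y-V^H\partial_jy).$$
So $A=V^H|_W$, and the first bound in (8) holds. The second follows by induction, since $d\delta^4\le\delta^3$. Finally, $A$ is strictly triangular in the basis $z_t$. ∎

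### 3.2 Low rank structure in a block of steps

The limited storage enters through the next lemma. Put
$$m=\lfloor d/(6\Lambda)\rfloor,\qquad\ell=\lfloor m/1000\rfloor.$$

**Lemma 5.** *Suppose $r+1\le\ell$. Let $H$ be spanned by at most $\ell$ consecutive vectors $z_t$ with $t\ge1$. Then $H$ has a subspace $H'$ of codimension at most $Cr\Lambda$ such that*
$$\partial_my\in H,\qquad\|\partial_my\|\le\tfrac14\|y\|\qquad\text{for all }y\in H'.$$

*Proof.* Let $t_0$ be the first index in the block. Put
$$Z=\mathcal Z_{t_0-1}+\operatorname{span}\{v\},\qquad Y=H\oplus Z,\qquad s=r+1.$$
Then $\dim Z\le s$ and $k:=\dim Y\le m/500$. For $t$ in the block,
$$\partial_iz_t\in Z+\operatorname{span}\{z_{t_0},\dots,z_{t-1}\}.\tag{9}$$
Let $\Gamma=P_YA|_Y$. For $y\in H$, all the vectors $\partial_iy$ lie in $Y$. Thus $\partial_1y=\Gamma y$ and $\|\partial_{i+1}y-\Gamma\partial_iy\|\le\delta^4\|y\|$ by (8). It follows that
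$$\|\partial_iy-\Gamma^iy\|\le\delta^3\|y\|\qquad(y\in H,\ i\le d).\tag{10}$$

Let $\varrho=e^{-1/m}$, and let $\xi_1,\dots,\xi_k$ be the eigenvalues of $\varrho\Gamma$. Define
$$p_j(\theta)=\frac{1-|\xi_j|^2}{|e^{\mathrm i\theta}-\xi_j|^2},\qquad p=\sum_{j=1}^kp_j,\qquad\Omega=\{\theta:p(\theta)>2k\}.$$
Integrals and lengths on the circle refer to the measure $d\theta/2\pi$. We write $\omega(\xi,\Omega)$ for harmonic measure, so that $\omega(\xi_j,\Omega)=\int_\Omega p_j$.

*Step 1: a determinant inequality.* Let $f=1+\sum_{i\ge1}f_i\lambda^i$ be the analytic function in the unit disk with $\log|f|=|\Omega|-\omega(\cdot,\Omega)$. Then $e^{-1}\le|f|\le e$, so $|f_i|\le e$. By von Neumann's inequality for $f(\varrho\,\cdot)$ and its reciprocal, all singular values of $f(\varrho\Gamma)$ lie in $[e^{-1},e]$.

Define $Q:H\to Y$ by $Q=I+\sum_{i=1}^df_i\varrho^i\partial_i$. From (10),
$$\|Q-f(\varrho\Gamma)|_H\|\le ed\delta^3+em\,e^{-d/m}\le2e\delta^2.$$
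The singular values therefore satisfy $\sigma_j(Q)\le(1+2e^2\delta^2)\sigma_j(f(\varrho\Gamma))$.

Let $\Pi:Y\to H$ be the projection along $Z$. By (9), $\Pi Q$ is triangular with unit diagonal. By Lemma 4, $\|\Pi\|\le\chi$. Since $\Pi$ is the identity on $H$, at most $s$ of its singular values exceed one. Consequently
$$1=|\det\Pi Q|\le\chi^s\prod_{j\le\dim H}\sigma_j(Q)\le2(e\chi)^s|\det f(\varrho\Gamma)|.$$
Taking logarithms gives
$$\int_\Omega p\le k|\Omega|+S,\qquad S:=s\log(e\chi)+1\le Cr\Lambda.$$
The definition of $\Omega$ gives $k|\Omega|\le\frac12\int_\Omega p$. Hence
$$\sum_{j=1}^k\omega(\xi_j,\Omega)\le2S.\tag{11}$$

*Step 2: removal of a few eigenvalues.* Let $J=\{j:\omega(\xi_j,\Omega)<1/(2\pi)\}$. By (11), at most $4\pi S$ indices are outside $J$. We claim that
$$\sum_{j\in J}p_j(\theta)\le8k\quad\text{for all }\theta.\tag{12}$$
This is clear outside $\Omega$. Since $p$ has mean $k$, the open set $\Omega$ is not the whole circle. Let $\theta$ lie in a component $(a,b)$ of $\Omega$, so that $p(a)=p(b)=2k$, and let $j\in J$.

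If $\arg\xi_j\notin(a,b)$, then $p_j(\theta)\le\max\{p_j(a),p_j(b)\}$, because $p_j$ decreases with the angular distance from $\arg\xi_j$.

Otherwise, consider the closed arc with center $\arg\xi_j$ and angular radius $1-|\xi_j|$. On this arc $p_j\ge\frac12\max p_j$, so its harmonic measure at $\xi_j$ is at least $1/(2\pi)$. It is therefore not contained in $\Omega$, and it must contain $a$ or $b$.

In both cases $p_j(\theta)\le2(p_j(a)+p_j(b))$. Summing over $j\in J$ proves (12).

*Step 3: decay on the remaining subspace.* An ordered Schur form gives an invariant subspace $Y_1\subseteq Y$ of dimension $|J|$ on which $\varrho\Gamma$ has the eigenvalues $\xi_j$, $j\in J$. Let $B$ be the finite Blaschke product with these zeros. Then $B(\varrho\Gamma)=0$ on $Y_1$ by the Cayley–Hamilton theorem. On the unit circle, $|B'|=\sum_{j\in J}p_j\le8k$.

By the Jackson–Favard theorem, there is a Laurent polynomial $q$, with exponents between $-m$ and $m$, such that $|\bar B-q|\le8\pi k/m$ on the circle. The function $\lambda^m-B(\lambda)\lambda^mq(\lambda)$ is analytic near the closed disk, and its modulus on the circle is $|\bar B-q|$. Its value at $\varrho\Gamma|_{Y_1}$ is $(\varrho\Gamma)^m|_{Y_1}$. Von Neumann's inequality now yields
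$$\|\Gamma^m|_{Y_1}\|\le8\pi ek/m<1/5.$$

Take $H'=\{y\in H\cap Y_1:\partial_my\in H\}$. Its codimension in $H$ is at most $4\pi S+s$, and (10) gives the norm bound. ∎

### 3.3 A bound on the resolvent

We now combine the blocks. The result will mean that there are eigenvalue locations which the run does not amplify enough.

**Lemma 6.** *If $c_0$ in (5) is small enough, there is $\mu$ with $|\mu|=e^{-2\delta}$ such that*
$$\|(I-A/\mu)^{-1}\|\le\delta^{-3}\quad\text{and}\quad\|(I+A/\mu)^{-1}\|\le\delta^{-3}.$$

*Proof.* If $T\le1/\delta$, then $A^{T+1}=0$ gives the bound $(T+1)e^{2\delta T}\le\delta^{-3}$ for every such $\mu$.

Suppose $T>1/\delta$. Then (5) implies $d\ge r\Lambda^3/c_0$. For small $c_0$ we therefore have $r+1\le\ell$ and $\ell\ge cd/\Lambda$.

Split the indices $1,\dots,T$ into at most $2T/\ell$ blocks of length at most $\ell$. Define $\Delta$ on $W$ by $\Delta z_0=0$ and by $\Delta=\partial_mP_{H'}$ on each block $H$, with $H'$ from Lemma 5. Then $\Delta$ maps each block into itself with norm at most $1/4$, and
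$$\operatorname{rank}(\partial_m-\Delta)\le Cr\Lambda^2T/d.$$

Let $E=\lceil5\Lambda\rceil$, so that $mE\le d\le1/\delta$. Lemma 4 gives
$$\|\Delta^E\|\le T\chi4^{-E}\le\delta^2,\qquad\|\partial_m^E-A^{mE}\|\le(1+\delta^3)^E-1\le2\delta^2.$$
Also, $\operatorname{rank}(\partial_m^E-\Delta^E)\le E\operatorname{rank}(\partial_m-\Delta)\le Cc_0/\delta$. Hence
$$A^{mE}\text{ has at most }Cc_0/\delta\text{ singular values larger than }3\delta^2.\tag{13}$$

Put $\nu=2\lfloor1/(2\delta)\rfloor$ and $\mu_j=e^{-2\delta+2\pi\mathrm ij/\nu}$ for $0\le j<\nu$. Call $j$ *bad* if $\|(I-A/\mu_j)^{-1}\|>\delta^{-3}$. For each bad $j$ there is a unit vector $y_j$ with $\|Ay_j-\mu_jy_j\|\le\delta^3$. Since $A$ is a contraction,
$$\|A^ky_j-\mu_j^ky_j\|\le k\delta^3\qquad(k\ge0).$$

The operator $\nu^{-1}\sum_{k<\nu}(A/\mu_j)^k$ has norm at most $e^2$. Up to errors of norm at most $e^2\delta^2/2$, it fixes $y_j$ and annihilates the other $y_i$. For $y=\sum_{j\text{ bad}}a_jy_j$ we thus obtain
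$$|a_j|\le e^2\|y\|+\tfrac12e^2\delta^2\|a\|_1.$$
Summing over the bad indices gives $\|a\|_1\le2e^2\|y\|/\delta$. In particular, the $y_j$ are linearly independent.

Apply the last inequality to the coefficients $a_j\mu_j^{mE}$. For $y\ne0$ this gives
$$\|A^{mE}y\|\ge\Big(\frac\delta{2e^4}-\delta^2\Big)\|a\|_1>3\delta^2\|y\|.$$
By (13), there are at most $Cc_0/\delta$ bad indices. This is less than $\nu/2$ when $c_0$ is small. So one of the $\nu/2$ pairs $\{\mu_j,-\mu_j\}$ has no bad index. ∎

### 3.4 Insertion of the eigenvalue

**Theorem 7 (Lower bound).** *Let $0<\delta\le1/500$, $0<\tau\le1$ and $1\le d\le1/\delta$. Let $T$ satisfy (5), and let $n>(d+1)(T+1)$. Consider any method as in Definition 2 with $r$ stored vectors and solve accuracy $\tau$.*

*There are two problems of size $n$ in $\mathcal P(\delta,\delta^{-6},d)$, with eigenvalues $\lambda_*$ and $-\lambda_*$ of modulus $e^{-\delta}$, and errors allowed by (4), for which the following holds. During the first $T$ steps the method receives the same numbers for both problems, and all the vectors $z_0,\dots,z_T$ are orthogonal to the eigenvector.*

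*In particular, the method does not compute $\frac12$-accurate pairs on this class within $T$ steps.*

*Proof.* We first reduce the problem of Section 3.1 to finite dimension. Let
$$\mathcal H=VW\oplus G_1W\oplus\dots\oplus G_{d-1}W\oplus\operatorname{span}\{g_0,\dots,g_T\}.$$
Then $\dim\mathcal H\le(d+1)(T+1)$ and $V^H\mathcal H=W$. By (6), (7) and Lemma 4, $W\subseteq\mathcal H$. The polynomial
$$\mathcal M'(\mu)=\big(I+\delta^{-4}G(\mu)V^H\big)(I-\mu VP_W)$$
acts on $\mathcal H$ and agrees with $\mathcal M(\mu)$ on $W$.

We have $(G(\mu)V^H)^2=0$, and $\|G(\mu)\|\le\sqrt d$ for $|\mu|\le1$. Hence, for $|\mu|\le e^{-\delta}$,
$$\|\mathcal M'(\mu)\|\le4\delta^{-9/2},\qquad\|\mathcal M'(\mu)^{-1}\|\le4\delta^{-11/2}.\tag{14}$$

Now let $\mu$ be either of the two points from Lemma 6. Put $\lambda_*=e^\delta\mu$, and define a linear functional on $\mathcal H$ by
$$\zeta(y)=\delta^3\,v^H(I-A/\mu)^{-1}P_Wy.$$
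Then $\|\zeta\|\le1$ and $\zeta(v)=\delta^3$. For $t\ge1$ we have $v^Hz_t=0$, and therefore
$$\zeta(z_t)=\zeta(Az_t)/\mu=\zeta(u_{t,1})/\lambda_*.\tag{15}$$

On $\mathcal H\oplus\mathbb C$, let $X(y,\alpha)=(y,\alpha-\zeta(y))$ and
$$M(\lambda)=X\begin{pmatrix}\mathcal M'(e^{-\delta}\lambda)&0\\0&1-\lambda/\lambda_*\end{pmatrix}X^{-1}.$$
Take $(v,0)$ as the starting vector. Then $M(0)=I$, and (2) holds with $x=(0,1)$ and $w^H(y,\alpha)=\alpha+\zeta(y)$. Since $\|X\|,\|X^{-1}\|\le2$, the bounds (14) show that this problem belongs to $\mathcal P(\delta,\delta^{-6},d)$. An additional identity block brings its size to $n$.

We show by induction that the method may be given the vectors $(z_t,0)$. The leading block of $M(\lambda)$ is $\mathcal M'(e^{-\delta}\lambda)$. So the vectors $(z_s,0)$, $s<t$, produce the same numbers as in Section 3.1, and the method selects the inputs $(u_{t,i},0)$. By (15), the exact result of the step is
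$$X\big(\hat z_t,\ \zeta(u_{t,1})/\lambda_*\big)=\big(\hat z_t,\ \zeta(z_t-\hat z_t)\big).$$
Its norm is at least $\|\hat z_t\|$. Its distance from $(z_t,0)$ is at most $\sqrt2\,\|z_t-\hat z_t\|\le\tau\|\hat z_t\|$. Thus $(z_t,0)$ satisfies (4).

All these vectors are orthogonal to $x$, and the run is the same for both signs of $\mu$. ∎

## 4 A restart that attains the bound

The restart in this section searches the disk one sector at a time. For each sector we substitute $\lambda=\varphi(z)$, where $\varphi$ damps the directions outside the sector. After the substitution, the long recurrence (3) can be evaluated with few vectors. Recall that $D=\min\{d,1/\delta\}$.

### 4.1 A change of variable

**Lemma 8.** *Let $0<\delta\le1/2$, $\delta\le\gamma\le1$ and $q\in\mathbb N$. There is a function $\varphi$, analytic near the closed unit disk, with $\varphi(0)=0$ and $|\varphi|<1$ on that disk. There are also numbers $\nu_1,\dots,\nu_J$ and bounded coefficients $c_{ij}$, with*
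$$J\le Cq\big(\gamma D+\log^2(1/\delta)\big),$$
*such that the following holds.*

*(a) If $0<|\lambda|\le e^{-\delta}$ and $|\arg\lambda|\le\gamma/2$, then $\lambda=\varphi(z)$ for some $z$ with $|z|\le e^{-\delta/8}$.*

*(b) Let $f(\lambda)=\sum_{i\ge1}f_i\lambda^i$ be a matrix function of degree at most $d$, analytic near the closed unit disk and bounded by $F$ on it. For every $k\ge1$, the $k$th Taylor coefficient of $f(\varphi(z))$ differs from*
$$\sum_{j=1}^J\Big(\sum_{i\ge1}c_{ij}f_i\Big)\nu_j^k$$
*by at most $CF4^{-q}$ in norm.*

*Proof.* Let $\alpha=1/(32(2+\log(1/\delta)))$, and let $\beta(\theta)=\alpha\max\{|\theta|-\gamma,0\}$ on $[-\pi,\pi]$. The Fourier coefficients $\beta_k$ are real, and $|\beta_k|\le\alpha/k^2$ for $k\ge1$. Define
$$\Psi(p)=\beta_0+2\sum_{k\ge1}\beta_ke^{kp}\qquad(\operatorname{Re}p\le0).$$
Then $\operatorname{Re}\Psi(\mathrm i\theta)=\beta(\theta)$ and $\operatorname{Re}\Psi\ge0$, and $\Psi$ is real on the real axis.

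Use $|e^{kp}-e^{kp'}|\le\min\{2,k|p-p'|\}$ and split the sum at $k=\lceil1/\delta\rceil$. This gives
$$|\Psi(p)-\Psi(p')|\le\tfrac18(|p-p'|+\delta).\tag{16}$$
Set
$$\Phi(p)=\exp\big(p-\Psi(p)-\delta/2\big),\qquad\varphi(e^p)=\Phi(p-\delta/8).$$
Then $\varphi$ is analytic for $|z|<e^{\delta/8}$, with $\varphi(0)=0$ and $|\varphi|<1$.

To prove (a), write $\lambda=e^{p_*-\delta/2}$ with $p_*=-a+\mathrm ib$, where $a\ge\delta/2$ and $|b|\le\gamma/2$. Consider the rectangle $-a\le\operatorname{Re}p\le-a/2$, $|\operatorname{Im}p|\le\gamma$. Comparing $p$ in (16) with $\mathrm i\operatorname{Im}p$ and with $\operatorname{Re}p$, we obtain on this rectangle
$$0\le\operatorname{Re}\Psi\le(a+\delta)/8\le a/2,\qquad|\operatorname{Im}\Psi|\le\gamma/4.$$
So $p\mapsto p_*+\Psi(p)$ maps the rectangle into itself, and it has a fixed point $p$ by Brouwer's theorem. Then $\Phi(p)=\lambda$, and $z=e^{p+\delta/8}$ has the required properties.

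To prove (b), start from the formula for the $k$th Taylor coefficient,
$$\frac1{2\pi\mathrm i}\int_{-\mathrm i\pi}^{\mathrm i\pi}f(\Phi(p))\,e^{-k(p+\delta/8)}\,dp.\tag{17}$$
The function $\beta$ is affine on each of the intervals $[-\pi,-\gamma]$, $[-\gamma,\gamma]$ and $[\gamma,\pi]$. For each interval, subtract from $\Psi$ the corresponding affine function of $-\mathrm ip$ and apply the Schwarz reflection principle. This continues $\Psi$ to the right half-strip over the interval, continuously up to the boundary. For $\sigma\ge0$, (16) gives
$$\operatorname{Re}\Psi(\sigma+\mathrm i\theta)=2\beta(\theta)-\operatorname{Re}\Psi(-\sigma+\mathrm i\theta)\ge\beta(\theta)-(\sigma+\delta)/8.$$

On each of the three trapezoids $0\le\sigma\le\beta(\theta)/2+1/(4D)$ we therefore have
$$\log|\Phi|\le\frac9{32D}-\frac{3\delta}8.$$
If $D=1/\delta$, then $|\Phi|<1$ there. If $D=d$, then $|\Phi|\le e^{1/d}$, and $\|f(\lambda)\|\le F|\lambda|^d$ for $|\lambda|\ge1$ by the maximum principle. In both cases $\|f(\Phi)\|\le eF$ on the trapezoids.

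In (17), replace each of the three intervals by the other three sides of its trapezoid. Translate the resulting path by $\delta/8$ and call it $\mathcal C$. It consists of nine segments of bounded total length, and
$$\int_{\mathcal C}\frac{|dp|}{\operatorname{Re}p}\le C\Big(\gamma D+\frac1\alpha\log\frac1\delta+\log\frac1\delta\Big).$$
The three terms come from the side over $[-\gamma,\gamma]$, the two sloping sides, and the six horizontal sides. Hence $\mathcal C$ can be divided into at most $C(\gamma D+\log^2(1/\delta))$ pieces, each contained in a disk $|p-p_0|\le\frac14\operatorname{Re}p_0$.

On each piece, interpolate $p\mapsto e^{-kp}$ at $q$ equally spaced points $p_j$ on the boundary of this disk. The function is bounded by one on the concentric disk with four times the radius. The interpolation error is therefore at most $2\sum_{i\ge q}4^{-i}\le3\cdot4^{-q}$, uniformly in $k$.

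Let $L_j$ be the Lagrange polynomial for the node $p_j$, and set
$$\nu_j=e^{-p_j},\qquad c_{ij}=\frac1{2\pi\mathrm i}\int\Phi(p-\delta/8)^iL_j(p)\,dp\quad(i\le d).$$
The integral is over the piece to which $p_j$ belongs. Put $c_{ij}=0$ for $i>d$. Substituting the interpolants in (17) proves (b). ∎

### 4.2 The restarted iteration

Let $L=\log(\kappa/(\delta\varepsilon))$. The parameters of the method are
$$\Theta=\frac{6\kappa}\varepsilon,\qquad T_0=\Big\lceil\frac{C_1L}\delta\Big\rceil,\qquad q=\lceil C_2L\rceil,\qquad\gamma=\min\Big\{1,\frac r{C_3LD}\Big\},$$
where $C_1,C_2,C_3$ are sufficiently large absolute constants, chosen in this order.

> **Algorithm 1: Restart by sectors**
>
> **Input:** $v$, and $\nu_j$, $c_{ij}$ from Lemma 8.
>
> **Output:** an approximate eigenpair.
>
> For $\omega=e^{\mathrm ia\gamma}$, $a=0,1,\dots,\lceil2\pi/\gamma\rceil-1$:
>
> 1. Set $y_0=v$ and $h_1=\dots=h_J=0$.
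> 2. For $t=1,\dots,T_0$:
>    - Update $h_j\leftarrow\nu_j(h_j+y_{t-1})$ for $j=1,\dots,J$.
>    - Compute $y_t\approx\sum_iN_iu_i$ with one solve, where $u_i=\omega^i\sum_jc_{ij}h_j$.
>    - If $\|y_t\|\ge\Theta$, return $\tilde\lambda=y_t^Hu_1/\|y_t\|^2$ and $\tilde x=y_t$.

**Theorem 9 (Upper bound).** *There is an absolute constant $C$ with the following property. If $r\ge CL^3$ and $\tau\le e^{-CL}$, then Algorithm 1 is a method with $r$ stored vectors. For every problem in $\mathcal P(\delta,\kappa,d)$, it returns an $\varepsilon$-accurate pair after at most*
$$\frac C\delta\Big(L+\frac{L^2D}r\Big)$$
*steps.*

*Proof.* The assumption on $r$ gives $\gamma\ge1/D\ge\delta$, so Lemma 8 applies. Only the $h_j$ and the current $y_t$ are stored, and $J+1\le Cq(\gamma D+L^2)\le r$. The number of steps is at most $\lceil2\pi/\gamma\rceil T_0$, which gives the stated count. It remains to prove accuracy and termination.

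Fix $\omega$, and write
$$\phi(z):=\omega\varphi(z)=\sum_{k\ge1}\phi_kz^k,\qquad N(\phi(z))=\sum_{k\ge1}B_kz^k.$$
Then $\|B_k\|\le2\kappa$. In step $t$ we have $h_j=\sum_{k=1}^t\nu_j^ky_{t-k}$, and $\|y_s\|<\Theta$ for $s<t$. Apply Lemma 8(b) to $N(\omega\lambda)$ and to $\omega\lambda$. Together with (4), this gives
$$y_t=\sum_{k=1}^tB_ky_{t-k}+b_t,\qquad\|b_t\|\le C\kappa T_0\Theta(4^{-q}+\tau)\le\frac1{2\kappa^2T_0},\tag{18}$$
and
$$\Big\|u_1-\sum_{k=1}^t\phi_ky_{t-k}\Big\|\le CT_0\Theta4^{-q}\le1.\tag{19}$$
The last inequalities in (18) and (19) hold by the choice of $q$ and $\tau$, since $\kappa$, $T_0$ and $\Theta$ are at most $e^{CL}$.

Put $b(z)=v+\sum_{s=1}^tb_sz^s$. On the closed unit disk, $\|b(z)\|\le2$ and $|w^Hb(z)|\ge1/(2\kappa)$. By (18) and (2), the vectors $y_0,\dots,y_t$ are the first Taylor coefficients of
$$(I-N(\phi(z)))^{-1}b(z)=\xi(z)x+R(\phi(z))b(z),\qquad\xi(z):=\frac{w^Hb(z)}{1-\phi(z)/\lambda_*}.\tag{20}$$
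Every Taylor coefficient of $R(\phi)b$ has norm at most $2\kappa$.

Suppose that the algorithm stops at step $t$. Then $\sin\angle(y_t,x)\le2\kappa/\Theta\le\varepsilon$. Multiply (20) by $\lambda_*-\phi$ and compare the coefficients of $z^t$. With (19) we get
$$\|\lambda_*y_t-u_1\|\le\kappa\|b_t\|+4\kappa+1\le6\kappa.$$
Hence $|\tilde\lambda-\lambda_*|\le6\kappa/\Theta=\varepsilon$.

For one of the values of $\omega$ we have $|\arg(\lambda_*/\omega)|\le\gamma/2$. For this value, Lemma 8(a) provides $z_*$ with $\phi(z_*)=\lambda_*$ and $|z_*|\le e^{-\delta/8}$. Suppose that the corresponding inner loop ends without stopping.

By (20), the Taylor polynomial $\tilde\xi$ of $\xi$ of degree $T_0$ then has coefficients bounded by $2\Theta$. The function
$$(\lambda_*-\phi)\tilde\xi-\lambda_*w^Hb$$
vanishes to order $T_0+1$ at zero and is bounded by $5\Theta(T_0+1)$ on the disk. The Schwarz lemma at $z_*$ gives
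$$\frac1{4\kappa^2}\le|\lambda_*|\,|w^Hb(z_*)|\le5\Theta(T_0+1)e^{-\delta(T_0+1)/8}.$$
This is false when $C_1$ is large enough. So the algorithm stops. ∎

## 5 A short recurrence in exact arithmetic

The lower bound depends on $\tau$ only through a logarithm. Nevertheless, the assumption $\tau>0$ cannot be removed. With exact solves, the vectors $F_k$ in (3) can be recovered from a one-term recurrence whose evaluation point moves slowly.

**Theorem 10 (Exact solves).** *Let $\tau=0$ and $T=\lceil\delta^{-1}\log(6\kappa^2/\varepsilon)\rceil$. For $h>0$, define*
$$y_0=v,\qquad y_t=v+N(th)\,y_{t-1}\quad(t=1,\dots,T),$$
*and*
$$\tilde F_k=\frac1{k!\,h^k}\sum_{t=0}^k(-1)^{k-t}\binom kty_t.$$
*If $h$ is small enough, depending only on $\delta$, $\kappa$ and $\varepsilon$, then*
$$\big(\tilde F_T^H\tilde F_{T-1}/\|\tilde F_T\|^2,\ \tilde F_T\big)$$
*is $\varepsilon$-accurate for every problem in $\mathcal P(\delta,\kappa,\infty)$. This is a method with three stored vectors and $T$ steps.*

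*Proof.* Step $t$ uses the inputs $u_{t,i}=(th)^iy_{t-1}$. It suffices to store $y_t$ and the partial sums for $\tilde F_{T-1}$ and $\tilde F_T$.

Expand $y_t=\sum_{j\ge0}a_j(t)h^j$. Then $a_0(t)=v$. For $j\ge1$ we have $a_j(0)=0$ and
$$a_j(t)=\sum_{i=1}^jt^iN_ia_{j-i}(t-1)\qquad(t\ge1).$$
By induction and (3), $a_j(t)$ agrees with a polynomial in $t$ of degree at most $j$, whose coefficient of $t^j$ is $F_j$. The agreement includes $t=0$, because every term on the right contains the factor $t$.

The $k$th forward difference therefore annihilates $a_j$ for $j<k$, and it maps $a_k$ to $k!F_k$. As a function of $h$, each $y_t$ is analytic and bounded by $(\kappa+2)^T$ on $|h|\le1/T$. Cauchy's estimates now give $\tilde F_k=F_k+O(h)$ for $k\le T$, uniformly on the class.

Choose $h$ so that these errors are at most one. Then (3) yields
$$\|\tilde F_T\|\ge4\kappa/\varepsilon,\qquad\operatorname{dist}(\tilde F_T,\operatorname{span}\{x\})\le2\kappa,\qquad\|\tilde F_{T-1}-\lambda_*\tilde F_T\|\le4\kappa.$$
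These three bounds give the result. ∎

The finite differences involve severe cancellation, so this recurrence is not proposed for practical use. Theorem 7 shows that no method in our class achieves the same at a fixed solve accuracy as $\delta\to0$.

## 6 Complexity analysis

### Number of solves

The two bounds agree up to logarithmic factors when all parameters are powers of $\delta$.

**Corollary 11.** *Fix $a\ge6$, and fix $b$ sufficiently large in terms of $a$. There are constants $c',C'>0$, depending only on $a$ and $b$, such that the following holds. Let $0<\delta\le1/500$, $\kappa=1/\varepsilon=\delta^{-a}$, $\tau=\delta^b$ and $r\ge C'\log^3(1/\delta)$. Let $T_*$ be the least number of steps in which a method as in Definition 2 computes $\varepsilon$-accurate pairs for all problems, of all sizes, in $\mathcal P(\delta,\kappa,d)$. Then*
$$\frac{c'}\delta\max\Big\{1,\frac D{r\log^3(1/\delta)}\Big\}\le T_*\le\frac{C'\log^2(1/\delta)}\delta\max\Big\{1,\frac Dr\Big\}.$$

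*Proof.* Apply Theorem 7 with degree $\lfloor D\rfloor$, and Theorem 9. Both $\Lambda$ and $L$ are constant multiples of $\log(1/\delta)$. ∎

### Memory requirements

Let $\delta\le1/500$ and $\tau>0$. Suppose that a restart of TIAR reaches accuracy $\frac12$ on $\mathcal P(\delta,\delta^{-6},d)$ within $K/\delta$ solves. By Theorem 7, it must store at least $cD/(K\Lambda^3)$ vectors on some problem.

In particular, no compression rule can bound the storage by a function of the restart length and the number of wanted eigenvalues alone, and also retain the unrestarted rate. This is consistent with the singular value estimate in [15, Section 5.3], whose constant is the condition number of a Krylov matrix.

The conclusion is a worst-case statement. Structured problems, such as those of small degree, can be restarted at much lower cost.

## 7 Concluding remarks and outlook

In the setting of Corollary 11, storing $r<D$ vectors costs a factor $D/r$ in the number of solves, up to logarithms. The loss cannot be avoided by a better choice of Ritz values, compression or inner product. It is also the whole loss, since Algorithm 1 attains it.

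The lower bound does not cover randomized methods, methods that use $M(\lambda)^H$, or methods with several factorizations. The upper bound treats one simple eigenvalue and assumes that $\delta$ and $\kappa$ are known. It accounts for errors in the solves, but it is not a complete floating-point analysis. We have not optimized the logarithmic factors or tested the algorithm numerically. A natural next step is to combine the restart by sectors with Ritz extraction and locking, so that several eigenvalues can be computed.
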